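# The Sample Complexity of Model Reference Adaptive Search with Normal Models on Well-Conditioned Quadratic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Model reference adaptive search (MRAS) converges to a global optimum with probability one under mild conditions. We study the cost of this convergence in dimension $n$, for full-covariance normal models started from a spherical one. For a concave quadratic objective with bounded condition number and polynomially bounded scales, the cost is governed by an explicit mismatch $\Delta\le n$ between the objective and the initial model. If $\Delta\ge C\ln^5 n$, unsmoothed MRAS needs $\exp(c\Delta/\ln^4n)$ function evaluations to get one percent closer to the optimum. This holds for every tuning whose threshold increment and relative sample growth are at least inverse polynomial, and a stretched exponential bound holds for all tunings. Conversely, $e^{O(\Delta)}n^{O(1)}$ evaluations suffice if the optimum lies within the typical radius of the initial model. The mismatch can be of order $n$ on the sphere function, and at condition number $1.01$ it can be of order $n$ for every initial variance. A weighted cross-entropy method solves the same problems in polynomial time. For MRAS with any constant smoothing parameter, we prove a similar lower bound on a concave piecewise quadratic function.

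**Keywords:** global optimization, model reference adaptive search (MRAS), cross-entropy method (CE), importance sampling, lower bounds.

## 1 Introduction

Model-based optimization methods alternate between drawing candidate solutions from a distribution and refitting that distribution to the weighted candidates. They differ mainly in the weights. In the cross-entropy (CE) method for optimization (Rubinstein and Kroese 2004), the weight of a candidate depends only on its objective value. In model reference adaptive search (MRAS), due to Hu, Fu, and Marcus (2005), this weight is also divided by the sampling density.

The division makes the fitted model follow reference distributions that concentrate at the optimum, and it is the source of the method's global convergence. Hu et al. show that the Monte Carlo algorithm $\mathrm{MRAS}_1$ finds an $\varepsilon$-optimal solution in finitely many iterations and converges with probability one, whereas CE can stall. They also suggest that a large initial variance makes the method insensitive to its starting point, and they leave the choice of parameters open. We ask whether a good choice can turn their guarantee into a polynomial bound, at least on easy problems.

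Later analyses of related optimizers give convergence results and upper bounds. These include the stochastic approximation analyses of Hu and Hu (2011) and Zhou and Hu (2014), and the error bounds of Dragomir et al. (2026) for importance sampling with Boltzmann weights. General lower bounds for direct search with isotropic sampling are linear in the dimension (Jägersküpper 2007). Premature loss of variance is also well known for normal estimation of distribution algorithms (Bosman and Grahl 2008), although those algorithms use no likelihood ratios.

The closest earlier results concern importance sampling. Bengtsson et al. (2008) show that in high dimension one sample can carry almost all of the weight. Chatterjee and Diaconis (2018) show, under a concentration condition, that the sample size needed for a given target and proposal is about the exponential of their Kullback–Leibler divergence. El-Laham et al. (2018) discuss the resulting degeneration of fitted covariance matrices. Beh et al. (2025) prove a phase transition for one covariance estimation step of CE schemes for rare events.

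These results do not bound the running time of MRAS, for three reasons. MRAS chooses its target after seeing the objective values. An inaccurate estimate can still be a useful step, as in an evolution strategy that keeps only its best sample. Finally, MRAS continues to sample from its initial model, so it has repeated opportunities to recover from a collapse.

In this paper we analyze the entire run, allowing the reference distributions to be arbitrary, adaptively chosen functions of the objective value. To our knowledge, the resulting bounds are the first superpolynomial lower bounds for MRAS on concave problems. For normal models with a spherical start and polynomially bounded scales, the results are as follows.

1. On a quadratic with bounded condition number and mismatch $\Delta\ge C\ln^5n$, defined in (2), $\mathrm{MRAS}_1$ needs $\exp(c\Delta/\ln^4n)$ evaluations. The only restriction on its parameters is that $\varepsilon$ and $\alpha-1$ be at least inverse polynomial. Without this restriction it needs $\exp(c(\Delta/\ln^2n)^{1/3})$ evaluations.
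2. The first exponent is correct up to the factor $\ln^4 n$ when the optimum lies within the typical radius of the initial model. If the division by the sampling density is omitted, polynomially many evaluations suffice.
3. With any constant smoothing parameter and the same restriction on $\varepsilon$ and $\alpha$, the algorithm needs $\exp(\Omega(n/\ln^8n))$ evaluations on an explicit concave function.

The lower bounds come from a structural fact. Throughout the run, each candidate lies very close to a subspace spanned by a small number of the normal vectors used to generate the candidates. No such subspace passes near the optimum.

Section 2 defines the algorithms. Section 3 studies the weights in one iteration. Sections 4 and 5 give the lower and upper bounds, and Section 6 lists open questions.

## 2 Background

We maximize a function $H:\mathbb R^n\to\mathbb R$ with maximizer $x^*\neq0$. The models are normal densities $f_k=N(\mu_k,\Sigma_k)$, and $f_0=N(0,\sigma^2I)$. We consider the following class of algorithms, with a fixed smoothing parameter $v\in(0,1]$.

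**Algorithm: Model Reference Scheme.** For $k=0,1,\dots$:

1. Choose a sample size $N_k$ and a mixing coefficient $\lambda_k\in[0,1]$ from the past observations. Draw candidates $X_1,\dots,X_{N_k}$ independently from $\tilde f_k=(1-\lambda_k)f_k+\lambda_kf_0$.
2. Choose numbers $\phi_i\ge0$ from the past observations and the values $H(X_1),\dots,H(X_{N_k})$. Set $w_i\propto\phi_i/\tilde f_k(X_i)$ with $\sum_iw_i=1$.
3. Compute $\tilde\mu=\sum_iw_iX_i$ and $\tilde\Sigma=\sum_iw_i(X_i-\tilde\mu)(X_i-\tilde\mu)^T$, and set
$$\mu_{k+1}=(1-v)\mu_k+v\tilde\mu,\qquad \Sigma_{k+1}=(1-v)\Sigma_k+v\tilde\Sigma.\tag{1}$$

The update does not define a density if every $\phi_i$ is zero, or if $v=1$ and at most $n$ of them are positive. We call such an iteration *idle* and leave the model unchanged. For $\mathrm{MRAS}_1$, Hu et al. use this convention in the first case and exclude the second by assumption.

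A scheme has *budget* $(K,T)$ if it uses at most $K$ iterations and $T$ evaluations in total. It *visits* all of its candidates and all of its means $\mu_k$.

The algorithm $\mathrm{MRAS}_1$ is the case $v=1$, $\lambda_k=\lambda$, and
$$\phi_i=S(H(X_i))^k\,I\{H(X_i)\ge\bar\gamma_{k+1}\},$$
where $S$ is positive and increasing. The first threshold $\bar\gamma_1$ is the sample $(1-\rho_0)$-quantile of the objective values. Each later iteration either raises the threshold by at least $\varepsilon/2$, to an observed objective value, or multiplies the sample size by at least $\alpha>1$. The experiments of Hu et al. use constant smoothing $v<1$.

**Assumptions:**

**A1.** $H(x)=-(x-x^*)^TQ(x-x^*)$ with $I\preceq Q\preceq\kappa I$, for a constant $\kappa$.

**A2.** Both $\sigma$ and $|x^*|$ lie in $[n^{-b_0},n^{b_0}]$, for a constant $b_0$.

**A3.** $\varepsilon\ge n^{-b_0}$ and $\alpha-1\ge n^{-b_0}$.

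Under A1, let $\bar q=\operatorname{tr}Q/n$ and define the *mismatch*
$$\Delta:=\min\Big\{n,\ \|Q-\bar qI\|_F^2+\frac{|x^*|^2}{\sigma^2}\Big\}.\tag{2}$$

**Remark 1:** The convergence theorem of Hu et al. assumes that $H$ is bounded below. Running $\mathrm{MRAS}_1$ on a truncation $\max\{H,-L\}$ is itself a model reference scheme for $H$. Our lower bounds therefore apply to the truncated functions as well.

Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote small and large positive constants, which may change from line to line. They depend only on $\kappa$, and on $b_0$ where A2 is assumed. We write $\Lambda_j(A)$ for the $j$th largest eigenvalue of $A$. We use three standard facts.

- **Bernstein's inequality** (Vershynin 2018). If the $Y_i$ are independent and centered, with subexponential norms at most $C\epsilon_i$ and $\epsilon_i\le1$, then $P(|\sum Y_i|\ge x)\le2\exp(-c\min\{x^2/\sum\epsilon_i^2,\,x\})$.
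- **Singular values** (Davidson and Szarek 2001). For $j\le n$, the singular values of an $n\times j$ standard normal matrix lie within $\sqrt j+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$.
- **The von Bahr–Esseen (1965) inequality.** For independent centered $Y_i$ and $1\le a\le2$, we have $E|\sum Y_i|^a\le2\sum E|Y_i|^a$.

## 3 Degeneracy of the Importance Weights

### 3.1 Diffuse Models

The numbers $\phi_i$ can cancel only the part of the likelihood ratio that is determined by the objective value. The next definition says that the remaining part varies over many orders of magnitude.

**Definition 3.1** *Let $s\ge1$ and $0<\theta\le1$. Let $X$ have density $f$, and put $W=1/f(X)$. We call $f$ $(s,\theta,\beta)$-diffuse if there is a function $\hat\beta\ge0$ with $E\hat\beta(H(X))\le\beta$ such that, almost surely, for all $t>0$,*
$$E\big[(W/t)^{1/s}I\{W\le t\}\,\big|\,H(X)\big]\le\theta\,P\big(W>t\,\big|\,H(X)\big)+\hat\beta(H(X)).\tag{3}$$

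This property is unaffected if $W$ is multiplied by a positive constant.

**Lemma 3.1** *Suppose that, in affine coordinates $z$ in which $f$ is standard normal,*
$$H=-\sum_iq_i(z_i+m_i)^2,\qquad q_1\ge\dots\ge q_n\ge0,\quad q_{\lfloor n/2\rfloor}>0.$$
*Then $f$ is $\big(s,\theta,Cs\exp(-c\theta^2D/s^2)\big)$-diffuse in each of the following cases:*

*(a) $D=\sum_{i\le n/2}(1-q_{n+1-i}/q_i)^2$;*

*(b) $q_1\le\kappa q_n$ and $D=\min\{n,|m|^2\}$.*

**Proof:** The proof, by Gaussian integration by parts along the level sets of $H$, is in the Appendix. ∎

### 3.2 A Single Iteration

Given positive numbers $W_1,\dots,W_N$, define the odds $O_i=W_i/\sum_{j\ne i}W_j$, with $O_1=\infty$ if $N=1$. We call index $i$

- *dominant* if $O_i>e^s$;
- *intermediate* if $e^{-s}<O_i\le e^s$;
- *light* if $O_i\le e^{-s}$.

An index that is not light is *heavy*. If one index is dominant, all the others are light. The next lemma shows that this is the usual situation, as in the frozen phase of the random energy model (Derrida 1981).

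**Lemma 3.2** *Let $W_1,\dots,W_N$ be independent and positive, with*
$$E[(W_i/t)^{1/s}I\{W_i\le t\}]\le\theta P(W_i>t)+\beta_i\quad\text{for all }t>0.$$
*Suppose that $\theta$ and $\bar\beta:=\sum_i\beta_i$ are at most $1/100$. Let $d$ be a positive integer.*

1. *$P(i\text{ is intermediate})\le8\big(\theta P(i\text{ is dominant})+\beta_i\big)$.*
2. *$P(\text{no index is dominant})\le8(\theta+\bar\beta)$, and $E\sum_{i\text{ light}}O_i\le e^{-s}$.*
3. *If $N>5d$, there is a number $t>0$ such that, with probability at least $1-2e^{-cd}$,*
$$\#\{i:W_i\ge t\}\ge4d\quad\text{and}\quad\sum_i\min\{1,e^sW_i/t\}\le7d.$$
4. *With probability at least $1-2e^{-cd}$, at most $7d$ indices are heavy.*

**Proof:** The case $N=1$ is trivial. Put $\omega_i=\min\{1,e^sO_i\}I\{O_i\le e^s\}$. Condition on the other weights, take $t=e^s\sum_{j\ne i}W_j$, and use $\min\{1,x\}\le x^{1/s}$. This gives
$$E\omega_i\le e^2\big(\theta P(i\text{ is dominant})+\beta_i\big).$$
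Since at most one index is dominant, $E\sum_i\omega_i\le8(\theta+\bar\beta)\le1$. An intermediate index has $\omega_i=1$, and a light index has $\omega_i=e^sO_i$. If no index is dominant, then $\omega_i\ge W_i/\sum_jW_j$ for all $i$, so $\sum_i\omega_i\ge1$. Parts 1 and 2 follow.

For part 3, choose $t$ with $\sum_iP(W_i>t)\le5d\le\sum_iP(W_i\ge t)$. We have
$$\min\{1,e^sW_i/t\}\le I\{W_i>t\}+e\,(W_i/t)^{1/s}I\{W_i\le t\}.$$
The sum of the left sides therefore has mean at most $5d(1+e\theta)+e\bar\beta\le6d$. Both claims follow from Chernoff bounds for independent variables in $[0,1]$.

Part 4 is trivial if $N\le5d$. Otherwise, on the event in part 3, at least two weights are at least $t$. Every heavy index then has $W_i>e^{-s}t$, and there are at most $7d$ such indices. ∎

## 4 Lower Bounds

For a scheme with budget $(K,T)$, define
$$M=nK(1+\sigma/|x^*|),\qquad\ell=\ln M,\qquad p=1/\ln n,\qquad u=1-(1-v)^{p/2}.$$
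Then $u\ge pv/2$, and $u=1$ when $v=1$. In this section, *diffuse* refers to the parameters
$$s=80\,\ell\ln n,\qquad\theta=u^2/200,\qquad\beta=M^{-24}/T.\tag{4}$$
A model covered by Lemma 3.1 is diffuse in this sense whenever
$$\ln T+\ell\le\frac{c\,u^4D}{(\ell\ln n)^2}.\tag{5}$$
In the lemmas and in the proofs of the two theorems, we rescale so that $\sigma=1$.

### 4.1 Confinement of the Search

Write $\Sigma_k=\tau_k^2I+\hat\Sigma_k$, where $\tau_0=1$ and $\hat\Sigma_0=0$, and where each non-idle iteration sets
$$\tau_{k+1}^2=(1-v)\tau_k^2,\qquad\hat\Sigma_{k+1}=(1-v)\hat\Sigma_k+v\tilde\Sigma.$$
Draw in advance $T$ pairs $(\xi,Z)$ of standard normal vectors, all independent, with one pair for each evaluation. Give each candidate a random label. With probability $\lambda_k$ it is *exploratory* and equals $\xi$. Otherwise it is *ordinary* and equals $\mu_k+\tau_k\xi+\hat\Sigma_k^{1/2}Z$. In both cases we call $\xi$ its *seed*. The scheme does not observe the labels.

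**Lemma 4.1** *Suppose that $v\ge n^{-1/2}$ and $\ln T+\ell\le cn$. Let $n_*=\lceil C\ell^2\ln n/v\rceil$. With probability at least $1-M^{-2}$, the following holds for every $k\le K$ such that $f_0,\dots,f_{k-1}$ are diffuse. The mean $\mu_k$, and each candidate of iteration $k$, lies within $M^{-2}$ of a subspace spanned by at most $n_*$ seeds.*

**Remark 2:** An exploratory candidate of intermediate weight can restore variance in a new direction. By Lemma 3.2(1), however, it is much more likely to be dominant, and then it erases part of the earlier progress. The proof compares these two effects through a small fractional moment, a familiar device for random linear recursions (cf. Kesten 1973).

**Proof:** If the scheme stops early, we pad it with empty idle iterations.

**(1) Regular iterations.** For each candidate with $\phi_i>0$, put
$$W_i=\frac{\phi_i}{\lambda_kf_0(X_i)}\ \text{ if it is exploratory},\qquad W_i=\frac{\phi_i}{(1-\lambda_k)f_k(X_i)}\ \text{ if it is ordinary}.\tag{6}$$
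Classify these candidates as in Section 3.2. Let $\mathcal G_k$ be generated by the past, the current labels, and the current objective values. It determines the $\phi_i$ and whether the iteration is idle. Given $\mathcal G_k$, the $W_i$ are independent. If $f_0$ and $f_k$ are diffuse, they satisfy the inequality assumed in Lemma 3.2, with $\mathcal G_k$-measurable errors whose sum $\bar\beta$ has mean at most $T\beta=M^{-24}$.

Put $R=2\sqrt n$ and $\zeta=e^{-s/4}$, so that $\zeta^p=M^{-20}$. Call iteration $k$ *regular* if it is idle or if all of the following hold:

- (i) $f_0$ and $f_k$ are diffuse, and $\bar\beta\le M^{-20}$;
- (ii) all its vectors $\xi$ and $Z$ have norm at most $R$;
- (iii) at most $C\ell$ candidates are heavy;
- (iv) the true weights $w_i$ of the light candidates sum to at most $\zeta^2$.

The norm bound holds for all $2T$ vectors except with probability $4Te^{-cn}\le M^{-4}$. When the two models are diffuse, (i) and (iii) fail with probability $O(M^{-4})$, by Markov's inequality and Lemma 3.2(4).

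For (iv), note that $\phi_i/\tilde f_k(X_i)\le W_i$. Given the past and the positions of the candidates, averaging over the labels shows that $W_i$ has mean at most $2\phi_i/\tilde f_k(X_i)$. Except with probability $2M^{-4}$, we thus have $\sum_iW_i\le M^4\sum_i\phi_i/\tilde f_k(X_i)$, and hence $w_i\le M^4O_i$ for all $i$. By Lemma 3.2(2), the light candidates have total true weight at most $M^8e^{-s}\le\zeta^2$, except with probability $O(M^{-4})$.

Consequently, except with probability $O(M^{-3})$, every iteration with diffuse models is regular.

**(2) A recursion.** Fix a starting time $j$. For $k\ge j$, consider the heavy candidates of the non-idle iterations $j,\dots,k-1$ that are exploratory or were drawn while $\tau>\zeta$. Let $\mathcal E_{j,k}$ be the span of their seeds, and let $\Pi_k$ be the orthogonal projection onto $\mathcal E_{j,k}^\perp$. Put
$$b_k=|\Pi_k\mu_k|,\qquad a_k=\|\Pi_k\hat\Sigma_k^{1/2}\|,\qquad r_k=b_k+Ra_k+R.$$
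In a non-idle iteration, define three events:

- $\mathsf D$: an exploratory candidate is dominant;
- $\mathsf I$: an exploratory candidate is intermediate;
- $\mathsf N$: no candidate is dominant.

Note that $\mathsf I\subseteq\mathsf N$. We claim that a regular non-idle iteration satisfies
$$\begin{aligned}b_{k+1}&\le(1-vI_{\mathsf D})\,b_k+Ra_k+3\zeta r_k,\\ a_{k+1}&\le\sqrt{1-v}\,a_k+Ra_kI_{\mathsf N}+b_kI_{\mathsf I}+3\zeta r_k.\end{aligned}\tag{7}$$

To see this, project all candidates by $\Pi_{k+1}$. Each has norm at most $r_k$. The heavy exploratory candidates are mapped to $0$, and the heavy ordinary ones to within $Ra_k+\zeta R$ of $\Pi_{k+1}\mu_k$. Now move all the light weight to one heavy candidate. By (iv), this changes the weighted mean, and the weighted standard deviation in any direction, by at most $2\zeta r_k$.

The resulting distribution is supported within $b_k+Ra_k+\zeta R$ of $0$. Outside $\mathsf I$, it is either a point mass or is supported within $Ra_k+\zeta R$ of $\Pi_{k+1}\mu_k$. Outside $\mathsf N$ it is a point mass, and on $\mathsf D$ this point is $0$. Substituting these bounds in (1) gives (7).

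**(3) A potential function.** Let $F_k=b_k^p+(8/u)a_k^p$. Since $x\mapsto x^p$ is subadditive and $R^p\le2$, inequality (7) gives
$$F_{k+1}\le\Big(1-uI_{\mathsf D}+\frac8uI_{\mathsf I}\Big)b_k^p+\Big(1-\frac{3u}4+2I_{\mathsf N}\Big)\frac8u\,a_k^p+\frac Cu\zeta^p(F_k+1).$$
Let $\chi_k=1+u/4$ on $\mathsf D\cup\mathsf I$, and let $\chi_k=1$ otherwise. Multiply the display by $\chi_k$ and take expectations given $\mathcal G_k$, on the event (i). By Lemma 3.2(1), $P(\mathsf I)\le8(\theta P(\mathsf D)+\bar\beta)$. The first bracket therefore contributes at most
$$1-\frac{3u}4P(\mathsf D)+\frac{16}uP(\mathsf I)\le1+\frac{128\bar\beta}u.$$
By Lemma 3.2(2), the second bracket contributes at most
$$(1+u/4)\big(1-3u/4+16\theta+16\bar\beta\big)\le1+20\bar\beta.$$
As $8/u\le n$, we obtain
$$E\big[\chi_kF_{k+1}I\{k\text{ is regular}\}\,\big|\,\mathcal G_k\big]\le F_k+M^{-15}(F_k+1).\tag{8}$$
This also holds for idle iterations.

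We also need a bound at the starting time, when $\Pi_j=I$. If no projections are applied, the argument for (7) gives the same inequalities with $R$ added to each right side. This adds at most $C/u$ to (8). Starting from $\mu_0=0$ and $\hat\Sigma_0=0$, we find that
$$E\big[F_jI\{\text{all iterations before }j\text{ are regular}\}\big]\le CK/u\le M^2.\tag{9}$$

**(4) Choice of the starting time.** Let $\nu_{j,k}$ count the iterations among $j,\dots,k-1$ in which $\mathsf D\cup\mathsf I$ occurs. Let $J=\lceil8\ell/\ln(1+u/4)\rceil$, so that $M^8\le(1+u/4)^J\le2M^8$. Define
$$Y_{j,k}=(1+u/4)^{\nu_{j,k}}F_k\,I\{\nu_{j,k}\le J\text{ and all iterations before }k\text{ are regular}\}.$$
By (8), $EY_{j,k+1}\le(1+M^{-15})EY_{j,k}+2M^{-7}$. Hence $EY_{j,k}\le2EY_{j,j}+M^{-6}$. We have $Y_{0,0}=0$, and $EY_{j,j}\le M^2$ by (9). By Markov's inequality and a union bound, except with probability $4M^{-3}$,
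$$Y_{0,k}\le M^{-1}\quad\text{and}\quad Y_{j,k}\le M^7\qquad\text{for all }j\le k\le K.$$

Fix $k$ with all earlier iterations regular. If $\nu_{0,k}\le J$, take $j=0$. Otherwise choose $j$ with $\nu_{j,k}=J$. In either case $F_k\le1/M$, so $a_k,b_k\le M^{-\ln n}$. The mean $\mu_k$ is within $b_k$ of $\mathcal E_{j,k}$. Each candidate of iteration $k$ is within $b_k+Ra_k\le M^{-2}$ of the span of $\mathcal E_{j,k}$ and its own seed.

Finally, at most $1+s/(2v)$ non-idle iterations have $\tau>\zeta$. By (iii), the number of seeds used is at most $C\ell(J+1+s/(2v))+1\le n_*$. ∎

### 4.2 Quadratic Objectives

Some normal models are not diffuse for a quadratic objective. An example is $N(x^*,Q^{-1})$, whose density is a function of $H$. We must therefore show that the algorithm never arrives at such a model.

Let $d=\lfloor n/30\rfloor$. Call a positive definite matrix $\Sigma$ *spread* if $\Lambda_d(\Sigma)\ge4\kappa\Lambda_{n+1-d}(\Sigma)$. We assume the budget condition
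$$\ln T+\ell\le\frac{c\,\Delta}{(\ell\ln n)^2}.\tag{10}$$

**Lemma 4.2** *Assume A1, $v=1$, and (10). Then $f_0$ is diffuse, and so is every normal model with spread covariance.*

**Proof:** For $f_0$, the $q_i$ of Lemma 3.1 are the eigenvalues of $Q$, and $|m|=|x^*|$. We have
$$\sum_{i\le n/2}(q_i-q_{n+1-i})^2\ge\sum_{i\le n}(q_i-q_{\lceil n/2\rceil})^2\ge\|Q-\bar qI\|_F^2.$$
Thus one of the two cases of Lemma 3.1 has $D\ge c\Delta$, and (5) holds.

For a model with covariance $\Sigma$, the $q_i$ are the eigenvalues of $\Sigma^{1/2}Q\Sigma^{1/2}$, so $\Lambda_i(\Sigma)\le q_i\le\kappa\Lambda_i(\Sigma)$. If $\Sigma$ is spread, then $q_{n+1-i}/q_i\le1/4$ for $i\le d$. Case (a) applies with $D\ge d/2\ge c\Delta$. ∎

**Lemma 4.3** *Assume A1, $v=1$, and (10). Suppose that $f_k=f_0$ or that $\Sigma_k$ is spread. Then, except with conditional probability $O(M^{-4})$, iteration $k$ is idle or $\Sigma_{k+1}$ is spread.*

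**Proof:** Divide the candidates into two classes by their labels, and define $W_i$ by (6).

**(1) Comparison of weights.** Within each class, the true weights can be rescaled so that $W_i/2\le w_i\le W_i$. This is clear if $f_k=f_0$. Otherwise it holds unless some candidate was drawn from the mixture term that is smaller at its position. For one candidate, this has probability at most
$$\int\min\{\lambda_kf_0,(1-\lambda_k)f_k\}\le\int\sqrt{f_0f_k}\le\prod_i\Big(\frac{2\sqrt{\Lambda_i(\Sigma_k)}}{1+\Lambda_i(\Sigma_k)}\Big)^{1/2}\le e^{-cn}.$$
The last step uses the fact that at least $d$ eigenvalues of a spread matrix lie outside $(1/2,2)$. A union bound over the candidates costs $Te^{-cn}\le M^{-4}$.

**(2) Linear independence.** Fix a class, and write its members as $X_i=\mu+\Sigma^{1/2}Z_i$. Given the past and the labels, the $Z_i$ are independent standard normal vectors. We may assume that $|Z_i|^2\le4n$ for all $i$.

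Choose $2d$ disjoint pairs $(i,i')$ in the class. Let $Y$ be the $5d\times2d$ matrix whose columns are the coordinates of $(Z_i-Z_{i'})/\sqrt2$ along the top $5d$ eigenvectors of $\Sigma$. Then $\det Y^TY$ is a product of $2d$ independent chi-square variables, each with more than $3d$ degrees of freedom. For $j>3d$,
$$E(\chi_j^2)^{-d}=\frac1{(j-2)(j-4)\cdots(j-2d)}\le d^{-d}.$$
Hence $P(\det Y^TY\le1)\le d^{-2d^2}$. There are at most $T^{4d}\le e^{4d^2}$ choices of pairs, so except with probability $e^{-cn}$ all these determinants exceed one. Since $\|Y\|_F^2\le16dn\le n^2$, we then have $1\le n^{2(d-1)}\Lambda_d(Y^TY)^{d+1}$. Therefore
$$\Lambda_d(Y^TY)\ge n^{-2}\quad\text{for every choice of pairs}.\tag{11}$$

**(3) The covariance of one class.** Let $B=\sum_iw_i(X_i-\bar X)(X_i-\bar X)^T$, where the sum is over the class and $\bar X$ is its weighted mean. We claim that
$$\Lambda_{12d+1}(B)\le2n^4e^{-s}\Lambda_d(B).\tag{12}$$
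This is trivial if at most $5d$ members have positive weight. Otherwise, rescale the weights as in (1). Except with probability $O(M^{-4})$, we have $\bar\beta\le1/100$ and the conclusion of Lemma 3.2(3) holds for the class, with some level $t$. Put $\Lambda=\Lambda_{5d}(\Sigma)$.

Pair off $4d$ members with $W_i\ge t$. Then
$$B\succeq\frac t4\sum_{\text{pairs}}(X_i-X_{i'})(X_i-X_{i'})^T.$$
Compressing to the top $5d$ eigenvectors of $\Sigma$ and using (11), we get $\Lambda_d(B)\ge t\Lambda/(2n^2)$.

In the other direction, $B\preceq\sum_iW_i(X_i-\mu)(X_i-\mu)^T$. At most $7d$ members have $W_i\ge e^{-s}t$, and the remaining $W_i$ sum to at most $7de^{-s}t$. Let $x$ be a unit vector orthogonal to $X_i-\mu$ for each of the former members, and to the top $5d$ eigenvectors of $\Sigma$. Then
$$x^TBx\le7de^{-s}t\cdot4n\Lambda\le n^2e^{-s}t\Lambda.$$
These vectors span a subspace of codimension at most $12d$, so (12) follows from the min-max principle.

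**(4) Combining the classes.** The matrix $\Sigma_{k+1}$ is the sum of the two matrices $B$ and a positive semidefinite matrix of rank at most one. By (12) and Weyl's inequalities,
$$\Lambda_{24d+2}(\Sigma_{k+1})\le4n^4e^{-s}\Lambda_d(\Sigma_{k+1}).$$
Since $24d+2\le n+1-d$ and $4n^4e^{-s}\le1/(4\kappa)$, the matrix $\Sigma_{k+1}$ is spread. ∎

We can now prove the main result.

**Theorem 4.1 (Quadratic Objectives)** *Assume A1. Consider any model reference scheme with $v=1$ whose budget $(K,T)$ satisfies (10). With probability at least $1-1/n$, every visited point $x$ satisfies*
$$|x-x^*|\ge0.99\,|x^*|.$$

**Remark 3:** The rules for choosing $N_k$, $\lambda_k$, and $\phi_i$ may be designed with full knowledge of $Q$ and $x^*$. The theorem thus covers every sequence of reference densities that depend on $x$ only through $H(x)$. The obstruction is entirely due to sampling. With exact expectations and $\rho<1$, the first reference distribution of MRAS is uniform on an ellipsoid centered at $x^*$, so $\mu_1=x^*$.

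**Proof:** By Lemmas 4.2 and 4.3, all models in the run are diffuse, except with probability $O(KM^{-4})$. By Lemma 4.1, except with a further probability $M^{-2}$, each visited point is within $M^{-2}\le|x^*|/n$ of the span of at most $n_*$ seeds.

Condition (10) gives $n_*\ln(T+1)=o(n)$. Let $\Xi$ be the matrix whose columns are a fixed set of at most $n_*$ seeds. Except with probability $4e^{-cn}$,
$$\text{all singular values of }\Xi\text{ lie in }[0.9\sqrt n,\,1.1\sqrt n],\qquad|\Xi^Tx^*|\le0.09\sqrt n\,|x^*|.\tag{13}$$
There are at most $(T+1)^{n_*}$ such sets, so (13) holds for all of them except with probability $e^{-cn}$. Every $y$ in one of the spans then satisfies $|y^Tx^*|\le0.1|y||x^*|$, and hence
$$|y-x^*|\ge\sqrt{0.99}\,\max\{|y|,|x^*|\}.\tag{14}$$
The theorem follows because $\sqrt{0.99}-1/n\ge0.99$. ∎

**Corollary 4.1 (The $\mathrm{MRAS}_1$ Algorithm)** *Assume A1, A2, and $\Delta\ge C\ln^5n$. Let $S$, $\rho_0$, $N_0$, and $\lambda$ be arbitrary. With probability at least $1-2/n$, $\mathrm{MRAS}_1$ visits no point with $|x-x^*|<0.99|x^*|$ during its first $T$ evaluations, where*

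1. *$T=\lfloor\exp(c\Delta/\ln^4n)\rfloor$ if A3 holds;*
2. *$T=\lfloor\exp(c(\Delta/\ln^2n)^{1/3})\rfloor$ for arbitrary $\varepsilon$ and $\alpha$.*

**Proof:** Stop the algorithm after $T$ evaluations, shortening the last batch if necessary. Except with probability $2Te^{-cn}\le1/n$, all candidates of the first iteration have norm at most $2\sigma\sqrt n$. Then $\bar\gamma_1\ge-\kappa(|x^*|+2\sigma\sqrt n)^2$.

The threshold never exceeds $0$, so the number of iterations is at most
$$3+\frac{2|\bar\gamma_1|}\varepsilon+\frac{\ln T}{\ln\alpha}.$$
Under A2 and A3 this is at most $n^C$. Theorem 4.1, applied to the run stopped after $K=n^C$ iterations, has $\ell=O(\ln n)$ and gives part 1. For part 2, take $K=T$, so that $\ell\le\ln T+C\ln n$. ∎

**Example 4.1 (The Sphere Function)** Let $Q=I$ and $\sigma=1$, and draw $x^*$ from $f_0$ itself. With high probability $\Delta\ge n/2$. Under A3, $\mathrm{MRAS}_1$ then needs $\exp(cn/\ln^4n)$ evaluations, although its initial model is exactly the distribution of the optimum.

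**Example 4.2 (A Nearly Spherical Function)** Let half of the eigenvalues of $Q$ equal $1$ and half equal $1.01$. Then $\Delta\ge n/40000$ for every $\sigma$. Under A3, the bound $\exp(cn/\ln^4n)$ holds for every initial variance allowed by A2.

### 4.3 Smoothed Parameter Updating

Lemma 4.3 requires $v=1$. For general $v$, we use an objective for which that lemma is not needed. Let $n$ be even, write $x=(x',x'')$ with $x',x''\in\mathbb R^{n/2}$, and let $x^*=(z^*,0)$ with $z^*\ne0$. Define
$$H(x)=-\max\big\{|x'-z^*|^2,\ |x''|^2/4\big\}.\tag{15}$$
This function is concave and satisfies $|x-x^*|^2/5\le-H(x)\le|x-x^*|^2$.

**Theorem 4.2 (Smoothed Updating)** *Let $H$ be given by (15), and let $v\in(0,1]$. Consider any model reference scheme whose budget satisfies*
$$\ln T+\ell\le\frac{c\,v^4n}{\ell^2\ln^6n}.$$
*With probability at least $1-1/n$, every visited point $x$ satisfies*
$$H(x^*)-H(x)\ge0.98\,\big(H(x^*)-H(0)\big).$$
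*In particular, for fixed $v$ and under A2 and A3, this conclusion holds with probability at least $1-2/n$ for the first $\exp(cv^4n/\ln^8n)$ evaluations of smoothed $\mathrm{MRAS}_1$.*

**Proof:** Run the same scheme, with the same random inputs, on $H_0(x)=-|x'-z^*|^2$. For this objective, every normal model satisfies Lemma 3.1(a) with $D=n/2$, since exactly half of the $q_i$ vanish. The budget condition implies (5), so every model is diffuse. It also implies the hypotheses of Lemma 4.1 and that $n_*\ln(T+1)=o(n)$.

Apply the singular value bound in (13), in dimension $n/2$, to both halves of each seed matrix. Apply the second bound in (13) to the first half and $z^*$. Except with probability $e^{-cn}$, every $y$ in a span of at most $n_*$ seeds satisfies
$$|y''|\le\tfrac{11}9|y'|,\qquad|y'-z^*|\ge\sqrt{0.99}\,\max\{|y'|,|z^*|\}.$$
By Lemma 4.1, every visited point $x$ is within $|z^*|/n$ of such a $y$. Hence
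$$|x'-z^*|\ge0.99|z^*|\quad\text{and}\quad|x''|\le2|x'-z^*|.$$
The second inequality says that $H(x)=H_0(x)$. By induction over the iterations, the runs on $H$ and $H_0$ coincide. The first inequality now gives the conclusion. The last statement follows from the iteration count in Corollary 4.1. ∎

## 5 Upper Bounds

### 5.1 A Nearly Matching Bound for MRAS

We now show that $\Delta$ is the right exponent, up to logarithmic factors. The estimate is a one-step importance sampling bound, in the spirit of Chatterjee and Diaconis (2018).

**Theorem 5.1** *Assume A1 and $|x^*|\le\sigma\sqrt n$, and let $0<\delta\le1$. If $\rho_0=1/2$ and $N_0\ge(ne^\Delta/\delta)^C$, then the first iteration of $\mathrm{MRAS}_1$ gives $|\mu_1-x^*|\le\delta\sigma$ with probability at least $1-1/n$.*

**Remark 4:** Under A1–A3 and $|x^*|\le\sigma\sqrt n$, the best tuning of $\mathrm{MRAS}_1$ therefore halves the distance to the optimum at polynomial cost if $\Delta=O(\ln n)$. It can do so only if $\Delta=O(\ln^5n)$.

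**Proof:** Take $\sigma=1$, and write $L=ne^\Delta$ and $N=N_0$. The first iteration uses $H$ only through ranks, so we may rescale $Q$ to have trace $n$. Its eigenvalues $q_i$ then lie in $[1/\kappa,\kappa]$, and
$$\det Q\le1,\qquad\|Q-I\|_F^2+|x^*|^2\le C\Delta.$$
For $X\sim f_0$, put $y=X-x^*$, $G=y^TQy$, and $Y=(|X|^2-G)/2$. If $r$ is the sample median of $G$, the weights are proportional to
$$\omega_r=e^{(|X|^2-r)/2}I\{G\le r\}\le e^Y.$$

For fixed $r$, symmetry of the ellipsoid gives $E[\omega_ry]=0$. For $r\ge n/2$, the volume formula and Stirling's formula give
$$E\omega_r=\frac{e^{-r/2}(r/2)^{n/2}}{\Gamma(n/2+1)\sqrt{\det Q}}\ge\frac c{\sqrt n}\,e^{-(r-n)^2/n}.$$
We have $EG=n+x^{*T}Qx^*$ and $\operatorname{Var}G\le Cn$. Except with probability $2e^{-cN}$, the sample median lies between the quartiles of $G$. In that case $|r-EG|\le C\sqrt n$, so $E\omega_r\ge L^{-C}$.

Next, $2Y=X^T(I-Q)X+2x^{*T}QX-x^{*T}Qx^*$. For $a'=1+1/\kappa$ we have $1-a'(1-q_i)\ge\kappa^{-2}$. Since $\sum_i(1-q_i)=0$, a Gaussian integral gives
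$$\ln Ee^{a'Y}\le-\frac12\sum_i\ln\big(1-a'(1-q_i)\big)+C|x^*|^2\le C\Delta.$$
With $a=1+1/(2\kappa)$, Hölder's inequality yields
$$E\big[(e^Y(1+|y|))^a\big]\le L^C.\tag{16}$$

Given $r$, the candidates with $G<r$ number at least $N/3$ and are independent draws from $f_0$ conditioned on $\{G<r\}$. This conditioning multiplies (16) by at most $4$. Apply the von Bahr–Esseen inequality to each coordinate of $\omega_r\cdot(1,y)$. Except with probability $1/(3n)$, the sum of these vectors is within $L^CN^{1/a}$ of its conditional mean.

By (16) and a union bound over all candidates, the candidate with $G=r$ also contributes at most $L^CN^{1/a}$, except with probability $1/(3n)$. Therefore
$$|\mu_1-x^*|\le\frac{L^CN^{1/a}}{L^{-C}N-L^CN^{1/a}}\le\delta$$
once $N$ exceeds a sufficiently large power of $L/\delta$. ∎

### 5.2 Comparison with the Cross-Entropy Method

Hu et al. give examples on which CE fails and MRAS converges. The following elementary observation shows that the comparison can be reversed when evaluations are counted. Consider the extended CE method with an exponential performance function and no quantile truncation. It samples from $f_k$ and applies (1) with $v=1$ and $w_i\propto e^{rH(X_i)}$.

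**Proposition 5.1** *Assume A1, and let $L=\max\{n,|x^*|/\sigma,1/\delta\}$. For suitable $r$ and sample sizes, this method produces a mean with $|\mu_K-x^*|\le\delta\sigma$ using at most $L^C$ evaluations, with probability at least $1-1/n$.*

**Proof:** Take $\sigma=1$ and move the origin to $x^*$. In the parameters $A=\Sigma^{-1}$ and $h=A\mu$, the update with exact expectations is the translation $(A,h)\mapsto(A+2rQ,h)$. Let $r=1/(36\kappa L^2)$ and $K=\lceil L^3/r\rceil$. Within distance $1/2$ of the exact trajectory,
$$I/2\preceq A\preceq8\kappa L^3I,\qquad|h|\le2L.$$
In this region $E[-rH]\le1/2$, so the weight $e^{rH}\le1$ has mean at least $e^{-1/2}$. The weighted sample moments of orders $0$, $1$, and $2$ have variances at most $L^C/N$. Within distance $L^{-C}$ of their means, the map from these moments to the new $(A,h)$ has Lipschitz constant at most $L^C$.

By Chebyshev's inequality, a sample size $N=L^C$ makes the error of one step at most $1/(2K)$, except with probability $1/(nK)$. The errors add, because the exact update is a translation. The iterates thus stay in the region, and $A_K\succeq L^3I$. Hence $|\mu_K|\le2L^{-2}\le\delta$. ∎

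## 6 Conclusions and Future Work

For full-covariance normal models, the convergence theorem of MRAS cannot be strengthened to a polynomial bound in the dimension. Without smoothing, this is already true for the sphere function. With constant smoothing, it is true for the concave function (15). Changing the performance function, the quantiles, the sample sizes, or the mixing coefficient does not help. The results are asymptotic, and the constants we obtain are too small to say anything about the dimensions used in the original experiments.

Three questions remain open. The first is whether the logarithmic factors, and the loss in Corollary 4.1 when A3 is dropped, can be removed. The second is whether Theorem 4.1 holds with constant smoothing; by Lemma 4.1, it would suffice to show that the models remain diffuse. The third concerns variants outside our class, such as diagonal models, clipped weights, and the decreasing step sizes of Hu and Hu (2011).

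## A Appendix

**Proof of Lemma 3.1:** We use a conditional version of the integration by parts behind the density formulas of Malliavin calculus (cf. Nourdin and Viens 2009). Put $\delta=\theta/s$. Since (3) always holds with $\hat\beta\equiv1$, we may assume that $\delta^2D$ exceeds a large constant. Let $z$ be standard normal, and put $y=z+m$ and $L=|z|^2/2$. Then $W$ is a constant multiple of $e^L$.

**(1) Reduction to a vector field.** Let $V$ be a smooth vector field with $V\cdot\nabla H=0$, such that $V$ and its first derivatives have polynomial growth. Put
$$A=V\cdot z,\qquad B=A-\operatorname{div}V.$$
We show that it suffices to find such a field and a number $a>0$ with
$$P\big(A<2a\text{ or }|B|>\delta a\big)\le Ce^{-c\delta^2D},\qquad\|A\|_2+\|B\|_2\le Ca.\tag{17}$$

For real $l$, let $\psi=\min\{1,e^{(L-l)/s}\}$. For smooth, compactly supported $\varphi$, Gaussian integration by parts gives
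$$E[V\cdot\nabla(\varphi(H)\psi)]=E[B\varphi(H)\psi].$$
Since $V\cdot\nabla H=0$, the left side equals $s^{-1}E[\varphi(H)A\psi I\{L\le l\}]$. As $\varphi$ is arbitrary,
$$E\big[(A-sB)\psi I\{L\le l\}\,\big|\,H\big]=E\big[sB\,I\{L>l\}\,\big|\,H\big].$$
Dividing by $a$ and using $0\le\psi\le1$, we obtain
$$E[\psi I\{L\le l\}\mid H]\le\theta P(L>l\mid H)+\hat\beta(H),$$
where
$$\hat\beta(H)=E\Big[\Big(1-\frac{A-sB}a\Big)_++\Big(\frac{sB}a-\theta\Big)_+\,\Big|\,H\Big].$$
This holds almost surely for all rational $l$, and hence for all $l$ by right continuity. It is inequality (3). Both positive parts vanish outside the event in (17), so the Cauchy–Schwarz inequality gives $E\hat\beta(H)\le Cse^{-c\delta^2D}$.

**(2) Case (a).** For $i\le n/2$, put $i'=n+1-i$, $\rho=q_{i'}/q_i$, and $\eta=1-\rho$. Let $e_i$ denote the $i$th coordinate vector. The field
$$U=-\rho\,y_{i'}e_i+y_ie_{i'}$$
is divergence free and orthogonal to $\nabla H$. Moreover,
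$$U\cdot z=\eta z_iz_{i'}+m_iz_{i'}-\rho m_{i'}z_i$$
has variance $\nu^2=\eta^2+m_i^2+\rho^2m_{i'}^2$. Discard the pairs with $\nu=0$. For the others, define
$$h=\frac{U\cdot z}\nu,\qquad\epsilon_i=\frac\nu{1+\nu}\in[\eta/2,\,1],\qquad V_i=\frac\nu{(1+\nu)^2}\tanh(h)\,U.$$
Let $V=\sum_iV_i$. Then $A$ and $B$ are sums of terms $A_i$ and $B_i$ that are independent across pairs, and $EB_i=0$.

We have $A_i=\epsilon_i^2h\tanh h$. The variable $h$ has unit variance and bounded subexponential norm. The Paley–Zygmund inequality therefore gives $c\epsilon_i^2\le EA_i\le\epsilon_i^2$.

With $r=|(z_i,z_{i'})|$, we have $|U|\le r+\nu$ and $|\nabla h|\le r+1$. Hence $|\operatorname{div}V_i|\le\epsilon_i(1+r)^2$, and both $A_i$ and $B_i$ have subexponential norm at most $C\epsilon_i$.

Put $D'=\sum_i\epsilon_i^2\ge D/4$ and $a=EA/4\ge cD'$. Bernstein's inequality gives the probability bound in (17). Also $\|A\|_2+\|B\|_2\le C(D'+\sqrt{D'})\le Ca$.

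**(3) Case (b).** Rescale $Q=\operatorname{diag}(q_i)$ so that $I\preceq Q\preceq\kappa I$, and let
$$V=(m^TQy)\,z-(z^TQy)\,m.$$
Then $V\cdot Qy=0$ and $\operatorname{div}V=(n-1)\,m^TQy$. Thus
$$B=(m^TQy)(|z|^2-n+1)-(z^TQy)(m^Tz),\qquad A=(n-1)\,m^TQy+B.$$
Let $x=c_1\delta\sqrt D\ge1$, where $c_1$ is a small constant. Except with probability $Ce^{-cx^2}$,
$$|m^Tz|,\ |m^TQz|\le\kappa x|m|,\qquad\big||z|^2-n\big|\le x\sqrt n.$$
Since $x\le c_1\delta\min\{|m|,\sqrt n\}$, these bounds imply $|m|^2/2\le m^TQy\le2\kappa|m|^2$ and
$$|B|\le C\big(|m|^2x\sqrt n+nx|m|+x^2|m|^2\big)\le Cc_1\delta n|m|^2.$$
Take $a=n|m|^2/10$. For $c_1$ small enough, we get $|B|\le\delta a$ and $A\ge2a$. Finally, $|m|\ge1$ and the Cauchy–Schwarz inequality give $\|A\|_2+\|B\|_2\le Cn|m|^2$. This proves (17). ∎
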